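\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cors}[thm]{Corollary}
\newtheorem{props}[thm]{Proposition}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\inte}{\mathrm{int}}

\begin{document}

\title{A short proof of the geometric characterisation of the quadratic min-power centre}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic min-power centre of a finite set of nodes in the plane minimises the sum of the squared distances to the nodes plus the largest of these squared distances. Brazil, Ras and Thomas showed that it is the point where a face of a scaled farthest point Delaunay triangulation meets the dual face of the farthest point Voronoi diagram. We give an elementary proof of their theorem from two facts: the expansion of a sum of squared distances about a centroid, and the inequality between a maximum and a weighted mean. The proof needs no Karush-Kuhn-Tucker conditions, subdifferentials or Carath\'eodory reduction. It treats both implications and all types of face at once, and assumes no general position. It also applies to weighted nodes, to the $1$-centre and to higher dimensions.\\

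\noindent\textbf{Keywords}: {\small facility location, min-power centre, centroid, farthest point Delaunay triangulations}
\end{abstract}

\section{Introduction}
Suppose that a cluster-head is to be placed among radio transmitters in free space, where the power needed for a link grows as the square of its length. Every transmitter has to reach the cluster-head, and the cluster-head has to reach the most distant transmitter. If the transmitters form the set $X$ and the cluster-head is at $t$, the total power is
$$P(t)=\sum_{x\in X}\|t-x\|^2+\max_{x\in X}\|t-x\|^2.$$
The point minimising $P$ is the \textit{quadratic min-power centre} of $X$.

The sum alone is minimised by the centroid, and the maximum alone by the \textit{$1$-centre}, the centre of the smallest disk covering $X$. Ohsawa \cite{ohs} described the trade-off between the two objectives by means of the farthest point Voronoi diagram. Brazil, Ras and Thomas \cite[Theorem 6]{brt} characterised the min-power centre by a pair of dual Voronoi and Delaunay faces, and derived an algorithm from this. Their characterisation is the subject of this paper.

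The proof in \cite{brt}, which is the only one we know of, rewrites the problem as a smooth constrained program, verifies a constraint qualification and applies the Karush-Kuhn-Tucker (KKT) theorem. Carath\'eodory's theorem then reduces the number of non-zero multipliers to at most three, and these are matched with a Delaunay face. The first stage can be shortened by quoting the formula for the subdifferential of a maximum, or by adapting the convex hull criterion for smallest enclosing balls (see \cite{fgk}). Such a proof still has two tasks: to show that multipliers exist, and to fit them to the given triangulation.

We avoid both tasks by choosing the face first. For any candidate point $s$, add one auxiliary node $y$ so that $s$ becomes the centroid. The relevant Delaunay face is the one in which $y$ lies. If $s$ is not on the dual face, then a short step towards the circumcentre of a Delaunay triangle containing $y$ lowers the power. The triangulation thus supplies both the weights and the direction of descent.

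Our two lemmas use known ideas, although we prove them in full. Lemma \ref{lemA} combines the classical parallel axis identity with the fact that the minimisers of a convex function are the fixed points of its proximal map \cite[Section 2.3]{pb}. Lemma \ref{lemB} is a farthest point version of the linear program that locates a point in a Delaunay triangulation \cite{fuk}. The same duality underlies Rajan's optimality property \cite{raj} and the description of Delaunay cells by the Legendre transform \cite[Section 3.4]{svm}. Our contribution is to observe that the auxiliary node reduces the theorem to these two facts.

Section \ref{secDef} introduces the auxiliary node, and Section \ref{secGeo} completes the proof. Section \ref{secExt}, which the proof does not use, discusses concyclic nodes and some extensions.

\section{Definitions and an analytical reduction}\label{secDef}
Let $X=\{x_j:j\in J\}\subset\mathbb{R}^2$ with $n=|J|\geq 1$. For $y\in\mathbb{R}^2$ let
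$$Ay=\frac{1}{n+1}\Big(y+\sum_{i\in J}x_i\Big)$$
be the centroid of the nodes together with $y$. The map $A$ shrinks the plane by the factor $1/(n+1)$ towards the centroid of $X$, so it is a bijection. The points $Ax_j$ are the \textit{$2$-centroids} of \cite{brt}.

\bigskip
\noindent\textbf{Definition:} The \textit{excess} of a point $t$ with respect to $y$ is
$$G_y(t)=\max_{j\in J}\|t-x_j\|^2-\|t-y\|^2.$$

The terms $\|t\|^2$ cancel, leaving
\begin{equation}\label{eqAff}
G_y(t)=\max_{j\in J}\big\{\|x_j\|^2-\|y\|^2-2\langle t,x_j-y\rangle\big\}.
\end{equation}
Hence $G_y$ is a maximum of affine functions, and is convex.

\begin{lem}\label{lemA}
The point $s=Ay$ minimises $P$ if and only if it minimises $G_y$.
\end{lem}
\begin{pf}
The difference $P(t)-G_y(t)=\|t-y\|^2+\sum_i\|t-x_i\|^2$ is the sum of the squared distances from $t$ to $n+1$ points with centroid $s$. When these squares are expanded about $s$ the cross terms sum to zero, so
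\begin{equation}\label{eqId}
P(t)-P(s)=G_y(t)-G_y(s)+(n+1)\|t-s\|^2.
\end{equation}
Thus if $s$ minimises $G_y$ it minimises $P$. Otherwise $G_y(z)=G_y(s)-\delta$ for some point $z$ and some $\delta>0$. For $t=s+\varepsilon(z-s)$ with $0<\varepsilon<1$, convexity and (\ref{eqId}) give
$$P(t)-P(s)\leq-\varepsilon\delta+(n+1)\varepsilon^2\|z-s\|^2,$$
which is negative for small $\varepsilon$.
\end{pf}

\section{The geometry of the excess}\label{secGeo}
The \textit{farthest point Voronoi region} $V(x_j)$ consists of the points $t$ with $\|t-x_j\|=\max_i\|t-x_i\|$. A \textit{farthest point Delaunay triangulation} is a triangulation of the convex hull $\conv(X)$, with vertices in $X$, in which the closed circumdisk of every triangle covers $X$ (see \cite{epp}). Fix any such triangulation $\mathcal{D}$. Its \textit{faces} are its vertices, edges and triangles. If $X$ is collinear, the faces are taken to be the (possibly degenerate) segment $\conv(X)$ and its endpoints.

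For a face $D$ with vertices $\{x_j:j\in J_D\}$, the \textit{dual face} is
$$V_D=\bigcap_{j\in J_D}V(x_j).$$
As in \cite{brt}, $\inte(\cdot)$ denotes the relative interior, so that a vertex is its own interior. We use just two properties of $\mathcal{D}$, both immediate from the definition.
\begin{itemize}
\item[(T1)] The interiors of the faces partition $\conv(X)$.
\item[(T2)] No $V_D$ is empty: it contains the circumcentre of any triangle of $\mathcal{D}$ containing $D$ or, if $X$ is collinear, the midpoint of $\conv(X)$.
\end{itemize}

\begin{lem}\label{lemB}
If $y\in\inte(D)$ for a face $D$ of $\mathcal{D}$, then the set of minimisers of $G_y$ is $V_D$. If $y\notin\conv(X)$, then $G_y$ has no minimiser.
\end{lem}
\begin{pf}
In the first case $y=\sum_{j\in J_D}\lambda_jx_j$, where the $\lambda_j$ are positive and sum to $1$. A maximum is at least a weighted mean, so for every $t$
$$G_y(t)\geq\sum_{j\in J_D}\lambda_j\|t-x_j\|^2-\|t-y\|^2=\sum_{j\in J_D}\lambda_j\|x_j\|^2-\|y\|^2.$$
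This lower bound does not depend on $t$. As all the weights are positive, equality holds exactly when every vertex of $D$ is a farthest node from $t$, that is, when $t\in V_D$. By (T2) the bound is attained, so $V_D$ is the set of minimisers.

In the second case some closed half-plane contains $X$ but not $y$, because a convex polygon, segment or point is an intersection of such half-planes. Its inward normal $u$ satisfies $\langle u,x_j-y\rangle>0$ for all $j$. By (\ref{eqAff}), $G_y(t+u)<G_y(t)$ for every $t$.
\end{pf}

The characterisation now follows.

\begin{thm}[Brazil, Ras and Thomas \cite{brt}]\label{mainT}
A point $s$ is the min-power centre of $X$ if and only if $\mathcal{D}$ has a face $D$ with $s\in\inte(AD)\cap V_D$.
\end{thm}
\begin{pf}
Put $y=A^{-1}s$. By Lemma \ref{lemA}, $s$ minimises $P$ if and only if it minimises $G_y$. By (T1) and Lemma \ref{lemB}, this happens if and only if $y\in\inte(D)$ and $s\in V_D$ for some face $D$. Since $A$ is an affine bijection, $y\in\inte(D)$ is the same as $s\in\inte(AD)$.
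\end{pf}

A minimiser $s^*$ of $P$ exists, since $P$ is continuous and tends to infinity with $\|t\|$. Its uniqueness was not used above, and comes out of the proof.

\begin{cors}
For every $t$ we have $P(t)\geq P(s^*)+(n+1)\|t-s^*\|^2$. Both $s^*$ and the face $D$ of Theorem \ref{mainT} are unique.
\end{cors}
\begin{pf}
By Lemma \ref{lemA}, $s^*$ minimises $G_y$ for $y=A^{-1}s^*$. Identity (\ref{eqId}) then gives the inequality, and hence the uniqueness of $s^*$. By (T1) only one face has $y$ in its interior.
\end{pf}

\section{A brief look at concyclic nodes, weights and the $1$-centre}\label{secExt}
When four or more nodes are concyclic there may be several choices of $\mathcal{D}$, and Theorem \ref{mainT} holds for each of them. A proof that starts from multipliers needs extra care here. Let $x_1,\dots,x_6$ be the consecutive vertices of a regular hexagon centred at the origin, and let $\mathcal{D}$ contain the triangle $T=x_1x_3x_5$. By symmetry $s^*=0$. The smallest sets of $2$-centroids whose convex hull contains $s^*$ come from pairs of opposite nodes, and no such pair is an edge of $\mathcal{D}$. The two conventions adopted in \cite{brt}, that the multipliers have smallest support and that this support spans a face, therefore cannot both be met for this $\mathcal{D}$. In our proof the question does not arise: $y=0$ lies inside $T$, so $D=T$.

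The argument used neither the equal weights of the nodes nor the dimension. Let $X\subset\mathbb{R}^d$, let $w_i\geq0$ be weights with sum $W$, and put
$$P_w(t)=\sum_{i\in J}w_i\|t-x_i\|^2+\max_{j\in J}\|t-x_j\|^2,\qquad A_wy=\frac{y+\sum_iw_ix_i}{W+1}.$$
Let $\mathcal{D}$ be a triangulation of $\conv(X)$, with vertices in $X$, such that the vertices of each simplex lie on the boundary of some closed ball covering $X$.

\begin{props}
A point $s$ minimises $P_w$ if and only if $\mathcal{D}$ has a face $D$ with $s\in\inte(A_wD)\cap V_D$.
\end{props}
\begin{pf}
The point $s=A_wy$ is the centre of mass of the nodes, with weights $w_i$, and $y$, with weight $1$. Hence (\ref{eqId}) holds for $P_w$ with $W+1$ in place of $n+1$, and Lemma \ref{lemA} follows as before. Properties (T1) and (T2) hold by the assumption on $\mathcal{D}$. The proofs of Lemma \ref{lemB} and Theorem \ref{mainT} now apply, with half-spaces in place of half-planes.
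\end{pf}

If all $w_i=0$ then $A_w$ is the identity, and we obtain the characterisation of the $1$-centre stated in \cite[Lemma 9]{brt}. Equal positive weights give the compromises between centroid and $1$-centre studied in \cite{ohs}.

\section{Conclusion}
Adding one node turns any candidate for the min-power centre into a centroid. The power then splits into a quadratic that is smallest at the candidate and a piecewise linear function whose minimisers, if there are any, form a Voronoi face. The theorem of Brazil, Ras and Thomas says that the candidate is optimal exactly when it minimises both parts. The splitting depends on the cancellation in (\ref{eqAff}), and so is particular to quadratic cost.

\end{document}
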